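# Sharp Bounds on the Number of Candidate Orientations for a Convex Facility in the Presence of Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many orientations of a finite-size facility must be listed in advance if, for every choice of interaction weights, one of them is to be within a factor $1+\varepsilon$ of optimal. The facility is an arbitrary convex body that turns about a fixed server on its boundary, and the barriers are polygons. For $\varepsilon=0$ a finite list need not exist, even with a circular facility and four users. For rectilinear travel and any fixed number $n\ge12$ of nodes (users, barrier vertices and the server), we prove that the shortest list has worst-case length $\Theta(\varepsilon^{-3/4})$. For a block norm whose unit ball has $2m$ vertices, and fixed $n\ge 2m+8$, the exponent is $1-1/(2F_{m+1})$, where $F_j$ is the $j$th Fibonacci number. In that generality the bounds agree up to a factor $\log(1/\varepsilon)$. The lower bounds also hold when the server is free to move.

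**Keywords:** Facility Placement, Barriers to Travel, Dominating Sets, Block Norms, Lower Bounds.

## 1 Introduction

Savaş, Batta and Nagi (2002) ask where, and at what angle, to place a facility that is large enough to obstruct rectilinear travel. For a facility that turns about a fixed server, they conclude that finitely many orientations need to be examined (their Theorem 3 and Corollary 1). Such a conclusion is most useful when the candidates depend on the geometry alone. A planner can then prepare one list for a shop floor and use it again whenever the material flows change. We will see that such a list need not exist for a curved facility. This leads us to ask how long the list must be if a relative error $\varepsilon$ is tolerated.

Candidate lists, or *dominating sets*, are a standard tool in location with barriers. Larson and Sadiq (1983) give one for point facilities under the rectilinear metric. For finite-size facilities, Sarkar, Batta and Nagi (2007) treat the center objective with a known orientation. Date, Makked and Nagi (2014) give dominance rules for one rectangular facility, and Date and Nagi (2024) place several. If the length of each trip is regarded as a separate objective, our approximate lists are the $\varepsilon$-convex Pareto sets of Diakonikolas and Yannakakis (2008). The general size bounds for such sets have an exponent that grows with the number of objectives, and they depend on the range of the objective values; see Helfrich, Ruzika and Thielen (2023). The closest geometric result is due to Dudley (1974) and to Bronshtein and Ivanov (1975), who approximate a convex body in dimension $d$ by a polytope of size $O(\varepsilon^{-(d-1)/2})$. Applied to the four sides of the bounding rectangle of the facility, it suggests the exponent $3/2$. We know of no earlier approximation bound specific to the orientation problem.

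In this paper we show that the exponent is exactly $3/4$ for a convex facility with a fixed server, polygonal barriers and a fixed number $n\ge12$ of nodes. The upper bound is polynomial in $n$ and does not depend on the smoothness, aspect ratio or size of the facility. We work with general block norms, because the exponent then turns out to follow the Fibonacci recurrence. With two, three, four and five travel axes it is $3/4$, $5/6$, $9/10$ and $15/16$.

Section 2 defines the problem. In §3.1 and §3.2 we collect known results and explain our approach. We prove the lower bound in §3.3 and the upper bound in §3.4. Finally, §3.5 discusses fixed layouts and a movable server.

## 2 Problem Definition

Let $u(\theta)=(\cos\theta,\sin\theta)$, let $R_\alpha$ be rotation by $\alpha$ about the origin $O$, and let $|\cdot|$ be the Euclidean norm. Travel is measured by a ***block norm***
$$\|x\|=\sum_{k=1}^m c_k\,|e_k\cdot x|,$$
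where $m\ge2$, $c_k>0$, and the vectors $e_k=u(\theta_k)$ are pairwise nonparallel. Every planar norm whose unit ball has $2m$ vertices can be written in this way. The rectilinear norm has $m=2$. We put $e_{m+k}=-e_k$, $\theta_{m+k}=\theta_k+\pi$ and $c_{m+k}=c_k$. The length of a path is the sum, over $k\le m$, of $c_k$ times the total variation of $e_k\cdot x$ along it.

A ***layout*** consists of the following.

- The ***facility*** is a compact convex set $H$ with nonempty interior. Its ***server*** is the point $O\in\partial H$. At orientation $\alpha$ the facility occupies $H_\alpha=R_\alpha H$.
- The ***barriers*** are finitely many disjoint closed simple polygons.
- The ***users*** form a finite set $D$ of points outside the barrier interiors.

The users, the barrier vertices and $O$ are the ***nodes***, and $n$ is their number. An orientation is *feasible* if $H_\alpha$ meets no barrier interior and has no user in its own interior. We assume that some orientation is feasible.

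Let $d_\alpha(i,j)$ be the length of a shortest path from $i$ to $j$ that avoids the interiors of $H_\alpha$ and of the barriers. As in [12], travel along boundaries is allowed. For weights $w_{ij}\ge0$, the total of the user-server and user-user interactions is
$$f_w(\alpha)=\sum_{i,j\in D\cup\{O\}}w_{ij}\,d_\alpha(i,j).$$
The feasible set is compact, and $f_w$ is lower semicontinuous by the Arzelà–Ascoli theorem. Hence an optimal orientation exists.

A set of feasible orientations is ***$\varepsilon$-dominating*** if, for every $w$, it contains an $\alpha$ with $f_w(\alpha)\le(1+\varepsilon)\min f_w$. Let $M(n,\varepsilon)$ be the least number such that every layout with at most $n$ nodes has an $\varepsilon$-dominating set of at most that size. The problem is to determine the growth of $M(n,\varepsilon)$ as $\varepsilon\to0$.

We assume $0<\varepsilon\le1/2$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on the norm, and $a\asymp b$ means $a\lesssim b\lesssim a$. With $F_1=F_2=1$ and $F_{j+2}=F_{j+1}+F_j$, we define
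$$\gamma_m=1-\frac1{2F_{m+1}},\qquad q=\varepsilon^{-1/(2F_{m+1})},\qquad\text{so that}\qquad \varepsilon^{-\gamma_m}=\frac1{\varepsilon q}.$$
We will use the identity $\sum_{1\le j<r}F_j=F_{r+1}-1$, valid for $r\ge0$.

## 3 Determining the Number of Candidate Orientations

### 3.1 Preliminaries

The *support function* of $H$ is $h(\theta)=\max_{x\in H}u(\theta)\cdot x$. It is nonnegative because $O\in H$. We write
$$h_k(\alpha)=h(\theta_k-\alpha)=\max_{x\in H_\alpha}e_k\cdot x.$$
In the rectilinear case these four numbers locate the facility traversal lines of [12] that are tangent to the facility. We need three known results.

**Result 1** (see Schneider [13]): Nearest-point projection onto $H$ does not increase Euclidean distances. A convex arc inside a disc of radius $r$ has Euclidean length at most $2\pi r$. The homogeneous extension of $h$ is sublinear, and $h''+h$ is a nonnegative measure. All but countably many directions are outward normals at only one point of $H$.

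**Result 2** (Pollack and Roy [10]): For fixed $v$ and fixed degree, $p$ real polynomials in $v$ variables realize $O(p^v)$ sign vectors in $\{-,0,+\}^p$.

**Result 3:** Let $(x^i,y^i)$, $i=1,\dots,K$, be pairs of points in $\mathbb R^d$ with $(x^i-x^j)\cdot(y^j-y^i)\ge\delta>0$ for $i\ne j$. Suppose that the range of the $l$th coordinates of the $x^i$, multiplied by the range of those of the $y^i$, is at most $B_l$. Then
$$K\le\prod_{l=1}^d\left(1+2\sqrt{dB_l/\delta}\right).$$

Result 3 is a form of the packing argument of [1] and [6], and it follows from the change of variables of Minty [9]. Discard the coordinates in which either range is zero. Scale each remaining $x_l$ and $y_l$ by reciprocal factors, so that both ranges are at most $\sqrt{B_l}$. Since $|a+b|^2\ge4a\cdot b$, the points $x^i-y^i$ are at least $2\sqrt\delta$ apart. They lie in a box with sides $2\sqrt{B_l}$, and a cube of side $\sqrt{\delta/d}$ holds at most one of them.

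### 3.2 The Approach

We first show why an error must be tolerated.

**Example 1.** Let travel be rectilinear, with no barriers, and let $H_\alpha$ be the unit disc centered at $u(\alpha)$. The users $(\pm3,0)$ are at distance $8-2|\sin\alpha|$ from each other, and the users $(0,\pm3)$ are at distance $8-2|\cos\alpha|$. Give these two trips the weights $\sin\varphi$ and $\cos\varphi$, where $0<\varphi<\pi/2$. For $0\le\alpha\le\pi/2$,
$$f_w(\alpha)=8(\sin\varphi+\cos\varphi)-2\cos(\alpha-\varphi),$$
and the other quadrants are mirror images. The only optimal orientations are $\pm\varphi$ and $\pi\pm\varphi$. Thus no finite set contains an optimum for all weights, and an $\varepsilon$-dominating set has $\gtrsim\varepsilon^{-1/2}$ members.

The proof of Theorem 3 in [12] infers that the objective is monotone on an interval from the monotonicity of each distance. In Example 1 one distance rises while the other falls. The finite set in Corollary 1 of [12] therefore cannot be chosen independently of the weights.

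The idea behind the larger exponent is as follows. A convex facility of unit size can carry about $1/s$ ripples of width $s$ and height $s^2$. As a ripple passes between two users at distance $s$, their trip changes in length by a fraction of order $s$. Each ripple then offers the same range of trade-offs again, and this range combines with the slow trade-off of Example 1. In §3.3 we arrange ripples of several sizes so that all combinations occur. In §3.4 we show that convexity permits essentially nothing more.

### 3.3 A Facility That Requires Many Candidates

We begin with the distance between two users who stand on opposite sides of a shallow cap of the facility. We call such a pair a *gate*.

**Lemma 1** *Let $1\le k\le2m$, and let $\kappa>0$ be smaller than the angle between any two of $e_1,\dots,e_{2m}$. Let $a^-$ and $a^+$ lie on the line $e_k\cdot x=y$, and let $t=h_k(\alpha)-y\ge0$. Suppose that*

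1. *$u(\theta_k\pm\kappa)\cdot a^\pm\ge h(\theta_k\pm\kappa-\alpha)$ for both signs, and*
2. *$y>t$, and no barrier meets the half-plane $e_k\cdot x\ge y$.*

*Then $a^\pm\notin\operatorname{int}H_\alpha$ and $d_\alpha(a^-,a^+)=\|a^+-a^-\|+2c_kt$.*

**Proof:** Call $e_k\cdot x$ the level of $x$. By condition 1, $H_\alpha$ lies in the wedge bounded by the lines through $a^\pm$ with normals $u(\theta_k\pm\kappa)$. Follow the first line from $a^-$ up to level $y+t$, cross the wedge at that level, and descend along the second line to $a^+$. This path avoids the barriers and $\operatorname{int}H_\alpha$. By the choice of $\kappa$, the function $e_j\cdot x$ is monotone along it whenever $e_j\ne\pm e_k$. It therefore has the stated length.

A shorter path would require $t>0$ and would stay strictly between the levels $y-t$ and $y+t$. Since $y>t$, there is an interior point of $H_\alpha$ near $O$ with level below $y-t$. Join it to a point of $H_\alpha$ at level $y+t$. Within the open strip this segment lies in $\operatorname{int}H_\alpha$ and separates $a^-$ from $a^+$. Hence no shorter path exists. $\square$

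**Theorem 1** *For every block norm and every sufficiently small $\varepsilon$, there is a layout with a convex facility, $2m+4$ users and one quadrilateral barrier in which every $\varepsilon$-dominating set has $\gtrsim\varepsilon^{-\gamma_m}$ members.*

**Proof:** Relabel the directions and rotate the coordinates so that $-\vartheta=\theta_1<\dots<\theta_m=\vartheta<\pi/2$. With $\theta_*=\pi-\vartheta$ we have $u(\theta_*)=-e_1$ and $u(-\theta_*)=-e_m$. Fix $\psi$ with $\max(\vartheta,\pi/2-\vartheta)<\psi<\pi/2$, and let $\chi=\theta_*-\psi\in(0,\pi/2)$. The polygon
$$\Pi=\operatorname{conv}\{O,e_1,\dots,e_m,u(\psi),u(-\psi)\}$$
has $e_k$ as its only extreme point in direction $\theta_k$, and $u(\pm\psi)$ as its only extreme point in direction $\pm\theta_*$. The facility will be a perturbation of $\Pi$. We first choose a small $\Delta>0$ that depends only on the norm, and then take $\varepsilon$ small.

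*The ripples.* Define
$$s_k=\varepsilon q^{2F_k}\quad(1\le k\le m),\qquad \nu_k=(s_ks_{k+1})^{-1/2}=\varepsilon^{-1}q^{-F_{k+2}}\quad(1\le k<m).$$
Then $s_1\le\dots\le s_m=q^{-2F_{m-1}}$, which tends to zero with $\varepsilon$. Also,
$$\nu_{m-1}=\varepsilon^{-1/2},\qquad \nu_{k-1}/\nu_k=q^{F_k}.\tag{1}$$
For $k\le m$ let
$$z_k(\alpha)=s_k(1-\cos\nu_k\alpha)+s_{k-1}(1-\sin\nu_{k-1}\alpha),$$
where the first term is omitted for $k=m$ and the second for $k=1$. We have $0\le z_k\le4s_k$, $|z_k'|\le2$ and $|z_k''|\le2/s_k$.

Also let $G(\alpha)=\cos(\chi-\alpha)+2-2\cos\alpha$. For small $\Delta$, both $G'$ and $G''$ are positive on $[-\Delta,\Delta]$.

*The facility.* Define a function $g$ on $m+2$ disjoint intervals by setting, for $|\alpha|\le2\Delta$,
$$g(\theta_k-\alpha)=1+\tfrac1{12}s_kz_k(\alpha)\quad(k\le m),\qquad g(\pm\theta_*-\alpha)=G(\pm\alpha).$$
On the first $m$ intervals $g\ge1$ and $|g''|\le1/6$. On the other two, $g+g''=2$. Thus $g+g''>0$ throughout.

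Each interval gives an arc $x(\theta)=g(\theta)u(\theta)+g'(\theta)u'(\theta)$. Since $x'=(g+g'')u'$, the maximum of $u(\theta)\cdot x$ over the arc equals $g(\theta)$ for every $\theta$ in its interval. Let $H$ be the convex hull of these arcs and $O$.

As $\Delta,\varepsilon\to0$, the arcs shrink to the points $e_k$ and $u(\pm\psi)$. For small $\Delta$ and $\varepsilon$ it follows that $h=g$ on all $m+2$ intervals. It also follows that $O$ is a corner of $H$, whose sides have directions $\psi_\pm$ close to $\pm\psi$.

*The barrier.* Let $r=\frac12\cos\chi$. The barrier is the nonconvex quadrilateral with vertices $O$, $ru(\psi_++\Delta)$, $ru(\pi)$ and $ru(\psi_--\Delta)$. The facility avoids its interior exactly when $|\alpha|\le\Delta$.

*The users.* For $k\le m$, place a gate at the points $e_k\pm s_ku'(\theta_k)$. Apply Lemma 1 with $y=1$ and $\kappa=\arctan s_k\le\Delta$. Condition 1 holds because $\sqrt{1+s_k^2}\ge1+s_k^2/3\ge g$ on the $k$th interval. Condition 2 is immediate. The distance across this gate is
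$$s_k\left(2\|u'(\theta_k)\|+\tfrac16c_kz_k(\alpha)\right).\tag{2}$$

Place another gate on the line $u(\theta_*)\cdot x=G(-\Delta)$, with its users at Euclidean distance one on either side of the projection of $u(\psi)$ onto that line. For this gate fix $\kappa$, independently of $\Delta$, so small that $u(\psi)$ is still extreme in $\Pi$ in the directions $\theta_*\pm\kappa$. As $\Delta,\varepsilon\to0$, the slack in condition 1 tends to $\sin\kappa>0$, while $y\to\cos\chi$ and $t\to0$. These limits are uniform over $|\alpha|\le\Delta$, so Lemma 1 applies.

Add the mirror image of this gate in the horizontal axis. Apart from bounded additive constants, the two new distances are $2c_1G(\alpha)$ and $2c_mG(-\alpha)$. By Lemma 1 no user is covered, so the feasible set is $[-\Delta,\Delta]$.

*The weights.* Let $\varphi=(\varphi_0,\dots,\varphi_{m-1})$ range over the box
$$\Phi=[-\Delta/2,\Delta/2]\times[\pi/6,\pi/3]^{m-1}.$$
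Put $x_1=1$ and $x_{k+1}=x_k\tan\varphi_k$. Then $(x_k,x_{k+1})=\rho_ku(\varphi_k)$ with $\rho_k\asymp1$, and
$$\sum_{k=1}^m x_kz_k(\alpha)=\sum_{k=1}^{m-1}s_k\bigl(x_k+x_{k+1}-\rho_k\cos(\nu_k\alpha-\varphi_k)\bigr).$$
Give the gate in (2) the weight $6x_k/(c_ks_k)$. Give the last two gates the weights $G'(-\varphi_0)/(2c_1)$ and $G'(\varphi_0)/(2c_m)$. All other weights are zero. The contribution of the last two gates has derivative zero at $\alpha=\varphi_0$ and second derivative $\asymp1$.

Let $\langle t\rangle$ be the distance from $t$ to $2\pi\mathbb Z$. We have shown that $f_w\lesssim1$, and that $f_w$ differs by a constant from a function $E$ with
$$E(\alpha)\asymp(\alpha-\varphi_0)^2+\sum_{k=1}^{m-1}s_k\langle\nu_k\alpha-\varphi_k\rangle^2.\tag{3}$$

*The count.* We claim that $\min E\lesssim\varepsilon$. Start at $\alpha=\varphi_0$. For $k=m-1,\dots,1$ in turn, move $\alpha$ by at most $\pi/\nu_k$ to make $\langle\nu_k\alpha-\varphi_k\rangle=0$. By (1), these bounds decrease by a factor of at least $q\ge2$ at each step. The final $\alpha$ therefore satisfies
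$$|\alpha-\varphi_0|\le2\pi\sqrt\varepsilon,\qquad \langle\nu_k\alpha-\varphi_k\rangle\le2\pi q^{-F_k}\quad(1\le k<m).$$
It is feasible for small $\varepsilon$, and (3) gives the claim.

Consequently, every orientation within a factor $1+\varepsilon$ of optimal has $E(\alpha)\lesssim\varepsilon$. By (3), it satisfies $|\alpha-\varphi_0|\lesssim\sqrt\varepsilon$ and $\langle\nu_k\alpha-\varphi_k\rangle\lesssim q^{-F_k}$. A single orientation thus serves a subset of $\Phi$ of volume
$$\lesssim\sqrt\varepsilon\;q^{-(F_1+\dots+F_{m-1})}=\sqrt\varepsilon\;q^{1-F_{m+1}}=\varepsilon q.$$
The volume of $\Phi$ is $\asymp1$, so $\gtrsim1/(\varepsilon q)$ orientations are needed. $\square$

### 3.4 Candidates for an Arbitrary Convex Facility

We now fix an arbitrary layout. In §3.4.1 we divide the weight vectors into polynomially many classes, on each of which the objective is controlled by a linear function of $h_1,\dots,h_{2m}$. In §3.4.2 we count the candidates needed for one class. Here "polynomially many" means $\lesssim n^C$, with $C$ depending only on $m$.

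#### 3.4.1 The objective is replaced by a linear function

The next lemma plays the role of the traversal line paths in [12]. Its proof uses the *core* of a convex obstacle, an idea taken from Chen and Wang [2].

**Lemma 2** *The feasible orientations can be divided into polynomially many types with the following property. For each feasible $\alpha$ and distinct nodes $i,j$, there is a set $I\subseteq\{1,\dots,2m\}$ such that:*

*(a) every $\beta$ of the same type as $\alpha$ satisfies*
$$d_\beta(i,j)\le d_\alpha(i,j)+\sum_{k\in I}2c_k\bigl(h_k(\beta)-h_k(\alpha)\bigr);$$

*(b) for each $k\in I$ there are a point $p\in H_\alpha$ and a node $a$ with $e_k\cdot a\le e_k\cdot p=h_k(\alpha)$, joined outside $\operatorname{int}H_\alpha$ by a path of length at most $d_\alpha(i,j)$.*

**Proof:** Mark $2m+3$ points of $\partial H_\alpha$, namely a maximizer of each $e_k\cdot x$ and three noncollinear points. Their convex hull is the core $Q_\alpha$. Call a path *free* if it avoids the interiors of the barriers and of $Q_\alpha$.

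The set $\operatorname{int}H_\alpha\setminus\operatorname{int}Q_\alpha$ consists of disjoint caps, each cut off by an edge of the core. A free path between nodes that enters a cap must enter and leave through the arc of $\partial H_\alpha$ bounding that cap. This arc has no marked point in its relative interior, so every $e_k\cdot x$ is monotone along it. We may therefore replace the excursion by a piece of the arc without adding length, and the arc meets no barrier interior. Hence $d_\alpha(i,j)$ is the length of a shortest free path.

Consider the nodes and marked points together. The type of $\alpha$ records the orientation of every triple of these points, and the sign of $e_k\cdot(v-v')$ for every pair $v,v'$ and every $k$. Result 2, with the coordinates of the marked points as variables, shows that there are polynomially many types. The type determines which segments between these points are free.

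Among the shortest free paths from $i$ to $j$, take one of least Euclidean length. If two of its points are joined by a free segment, then the path between them is that segment. The free space is locally convex except at barrier vertices and core vertices, so the path is polygonal and bends only at such points. At a bend that is not a node, all short cuts across the bend must be blocked by $Q_\alpha$. Thus $Q_\alpha$ lies in the convex angle formed by that bend.

A *$k$-peak* is a maximal piece of the path, possibly a single point, on which $e_k\cdot x$ is constant and on both sides of which it is smaller. Call the peak *moving* if its first point is not a node. By the previous paragraph, that point then maximizes $e_k\cdot x$ over $Q_\alpha$, so the level of the peak is $h_k(\alpha)$. Two such maximizers are joined by a free segment. Hence there is at most one moving $k$-peak. Let $I$ be the set of $k$ for which there is one.

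For $k\le m$, the variation of $e_k\cdot x$ along the path equals $\pm e_k\cdot i\pm e_k\cdot j$ plus twice the sum of the levels of all $k$-peaks and $(m+k)$-peaks. Here each level is measured in the direction of its own peak. If $\beta$ has the same type as $\alpha$, then the path through the corresponding nodes and marked points is free for $Q_\beta$ and has the same peaks. Only the moving peaks change level, from $h_k(\alpha)$ to $h_k(\beta)$. This proves (a).

For (b), let $p$ be the first point of the moving $k$-peak. On each side of the peak, the path descends until it reaches an endpoint or a peak for the opposite direction. At most one of these two places is a moving peak, so the other contains a node $a$ of lower level. Take the subpath from $p$ to $a$ and remove its excursions into the caps as above. $\square$

A thin facility can lengthen a trip by an arbitrarily large factor. The next lemma is the reason that our bound does not depend on the aspect ratio.

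**Lemma 3** *For distinct nodes $i,j$ there are three positive numbers such that, for every feasible $\alpha$, the distance $d_\alpha(i,j)$ is $\asymp$ one of them.*

**Proof:** All norms are equivalent, so we use Euclidean lengths in this proof. Let $L$ be the distance from $i$ to $j$ at orientation $\alpha$. Fix a shortest path from $i$ to $j$ in the absence of the facility, and let $\delta$ be its length. If it misses $H_\alpha$, then $L=\delta$.

Otherwise let $a$ and $b$ be its first and last points in $H_\alpha$, and let $\lambda$ be the length of the shorter boundary arc between them. Clearly $\delta\le L\le\delta+\lambda$. There is a route $a\to i\to j\to b$ outside $\operatorname{int}H_\alpha$ of length at most $L+\delta$, and projecting it onto $H_\alpha$ gives $\lambda\le L+\delta$. Hence $L\asymp\delta+\lambda$.

Fix a diameter $PP'$ of the facility, turning with it. Its ends divide the boundary into two sides. We claim that two points $y,y'$ on the same side are joined by a boundary arc of length at most $8|y-y'|$. Indeed, a point $X$ of the arc between them satisfies $\angle yXy'\ge\angle PXP'\ge\pi/3$. Thus $|X-y|\le\frac2{\sqrt3}|y-y'|$, and the claim follows from Result 1.

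If $a$ and $b$ are on the same side, we obtain $L\asymp\delta$. If not, the chord $ab$ meets the broken line $POP'$ at some point $v$. Put $\mu=\min(|v-P|,|v-P'|)$. Each boundary arc from $a$ to $b$ contains $P$ or $P'$. Together with the claim, this gives
$$\mu-\delta\le\lambda\le16(\mu+\delta),$$
and so $L\asymp\delta+\mu$.

Finally, $|v-i|\le\delta$, so $|v|$ is within $\delta$ of $|i|$. In the frame of the facility, $v$ is therefore confined to one segment of $OP$ or one segment of $OP'$. These segments have length at most $2\delta$ and do not depend on $\alpha$. On each of them $\delta+\mu$ varies by a factor of at most three. This supplies the other two numbers. $\square$

We now form the classes. A weight vector with optimal value zero has $f_w\equiv0$ and can be ignored. For every other $w$, fix an optimal orientation $\alpha$. Summing Lemma 2(a) over all trips gives
$$\frac{f_w(\beta)}{f_w(\alpha)}\le1+\sum_{k=1}^{2m}W_k\bigl(h_k(\beta)-h_k(\alpha)\bigr)\tag{4}$$
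for all $\beta$ of the same type as $\alpha$. Here $W_k$ is $2c_k/f_w(\alpha)$ times the total weight of the trips whose set $I$ contains $k$.

Call $k$ *active* if $W_k>0$. For an active $k$, take the shortest trip of positive weight with $k\in I$, and let $L$ be its length. Then $W_k\le2c_k/L$. Apply Lemmas 2(b) and 3 to this trip. They give a node $a_k$ and a number $s_k\asymp L$, drawn from a fixed list of at most $3n^2$ numbers, with the following property.

> **(P)** There is a point $p\in H_\alpha$ with $e_k\cdot a_k\le e_k\cdot p=h_k(\alpha)$ that is joined to $a_k$ outside $\operatorname{int}H_\alpha$ by a path of Euclidean length at most $s_k$.

Moreover, $W_ks_k\le C_0$ for a constant $C_0$ that depends only on the norm.

Let $u(\theta_0)$ be an outward normal of $H$ at $O$, so that $h(\theta_0)=0$. Cut the circle of orientations wherever some $\theta_k-\alpha-\theta_0$ is a multiple of $\pi/2$. This gives at most $4m$ *sectors*, each of length at most $\pi/2$. In a given sector, call $k$ a *back* index if $\theta_k-\alpha$ stays within $\pi/2$ of $\theta_0$, and a *front* index otherwise. There are $m$ indices of each kind.

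Two weight vectors belong to the same *class* if they have the same type, the same sector, the same active indices, and the same $a_k$ and $s_k$. There are polynomially many classes, and they do not depend on $\varepsilon$.

#### 3.4.2 The candidates for one class are counted

Fix a class. For active $k$ define
$$z_k(\alpha)=\frac{h_k(\alpha)-e_k\cdot a_k}{s_k},\qquad x_k=\frac{W_ks_k}{C_0}\in[0,1].$$
For inactive $k$ put $z_k=0$ and $x_k=0$.

We select candidates greedily. As long as some weight vector $w^i$ in the class is not served within a factor $1+\varepsilon$ by $\alpha_1,\dots,\alpha_{i-1}$, we append its optimal orientation $\alpha_i$. Let $x^i$ be the vector $x$ belonging to $w^i$. By (4),
$$x^i\cdot\bigl(z(\alpha_j)-z(\alpha_i)\bigr)\ \begin{cases}\ge0&\text{for all }j,\\>\varepsilon/C_0&\text{for }j<i.\end{cases}\tag{5}$$
It is enough to bound the size of every finite initial segment $A=\{\alpha_1,\dots,\alpha_K\}$ of this sequence. The selection must then stop, and its output serves the whole class. By (P), $0\le z_k\le1$ on $A$.

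For an interval $J$ define
$$V_k(J)=|J|\left(\sup|z_k'|+\operatorname{Var}z_k'\right),$$
where $z_k'$ is the right derivative, and the supremum and total variation are taken over the interior of $J$. For a single point we put $V_k=0$. The sum of $V_k$ over disjoint subintervals of $J$ is at most $V_k(J)$.

**Lemma 4** *For each $k$, the set $A$ can be covered by disjoint closed intervals $J$, called $k$-windows, whose heights $\omega_k(J)=\max_{A\cap J}z_k$ satisfy*
$$\sum_J\omega_k(J)\lesssim1,\qquad\sum_JV_k(J)\lesssim1.$$
*For a back index, one window suffices.*

**Proof:** One window suffices trivially for an inactive index. Let $k$ be active, and write $s=s_k$ and $a=a_k$.

For $\alpha\in A$ and the point $p$ in (P), we have $h_k(\alpha')\ge e_k\cdot R_{\alpha'-\alpha}p$, with equality at $\alpha'=\alpha$. Put $b=e_k\cdot R_{\pi/2}a$. Since $|p-a|\le s$, the right derivative of $h_k$ at $\alpha$ is at least $b-s$, and the left derivative is at most $b+s$.

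Let $J$ have both endpoints in $A$, and let $\bar h=\max_Jh_k$. The signed measure $h_k''$ has total mass at most $2s$ on the interior of $J$. By Result 1, its negative part has mass at most $|J|\bar h$. Hence $\operatorname{Var}z_k'\le2+2|J|\bar h/s$. Also, $\sup|z_k'|$ is at most the absolute value of the mean slope plus $\operatorname{Var}z_k'$. Therefore
$$V_k(J)\le\omega_k(J)+4|J|+4|J|^2\bar h/s.\tag{6}$$

*Back indices.* Let $J$ be the smallest interval containing $A$. The directions $\theta_k-\alpha$, $\alpha\in J$, lie in a quarter circle with one end at $\theta_0$. By symmetry, suppose that they have the form $\theta_0+\phi$ with $0\le\phi\le\pi/2$. For $\phi_1<\phi_2$ in this range,
$$\sin\phi_2\;u(\theta_0+\phi_1)=\sin(\phi_2-\phi_1)\,u(\theta_0)+\sin\phi_1\;u(\theta_0+\phi_2).$$
Sublinearity and $h(\theta_0)=0$ give
$$h(\theta_0+\phi_1)\le\frac{\sin\phi_1}{\sin\phi_2}\,h(\theta_0+\phi_2)\le\cos(\phi_2-\phi_1)\,h(\theta_0+\phi_2).$$
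Thus $h_k$ equals $\bar h$ at one end of $J$ and is at most $\bar h\cos|J|$ at the other. These two values differ by at most $s$. Hence $\bar h|J|^2\le3s$, and (6) gives $V_k(J)\lesssim1$.

*Front indices.* Cut the sector by a grid of half-open intervals of length $\ell=s/(s+|a|)\le1$. In each grid interval that meets $A$, take as a window the smallest interval containing those points of $A$. At the ends of a window $h_k\le s+|a|$, so $\bar h\le2(s+|a|)$ by sublinearity. Now (6) gives $V_k(J)\le\omega_k(J)+12|J|$. It remains to bound the sum of the heights.

For each window $J$, choose $\alpha_J\in A\cap J$ at which its height is attained, and rotate the path in (P) by $-\alpha_J$. The rotated path joins $a_J=R_{-\alpha_J}a$ to a point $p\in\partial H$. This point has the outward normal $e=u(\theta_k-\alpha_J)$, and $e\cdot(p-a_J)=s\,\omega_k(J)$.

Project the path onto $H$. The image is a connected set $\Gamma_J\subseteq\partial H$ that contains $p$ and lies within distance $2s$ of $a_J$. At the projection of $a_J$ there is an outward unit normal $v$ with $v\cdot a_J\ge\max_{x\in H}v\cdot x\ge v\cdot p$. It follows that
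$$s\,\omega_k(J)\le(e-v)\cdot(p-a_J)\le s|e-v|.$$
The outward normals along $\Gamma_J$ form an arc of the unit circle that contains $e$ and $v$. This arc has length at least $\omega_k(J)$.

If $\Gamma_J$ and $\Gamma_{J'}$ meet, then $|a_J-a_{J'}|\le4s$. Since $|\alpha_J-\alpha_{J'}|\le\pi/2$, this implies $(s+|a|)\,|\alpha_J-\alpha_{J'}|\le7s$, that is, $|\alpha_J-\alpha_{J'}|\le7\ell$. A boundary point therefore belongs to at most eight of the sets $\Gamma_J$. By Result 1, almost every direction belongs to at most eight of the arcs of normals. Hence $\sum_J\omega_k(J)\le16\pi$. $\square$

The next lemma allows each front index to be handled in one of two ways. An index with tall windows has few of them, and all such indices together with the back indices count as a single dimension in Result 3. Each remaining index counts as a dimension of its own, except that one can be removed by rescaling the weights.

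**Lemma 5** *Let $T\subseteq\{1,\dots,K\}$, let $S$ be a set of front indices, and let $\varepsilon\le\eta\le1$. Suppose that, for each front index $k\notin S$, every $\alpha_i$ with $i\in T$ lies in a $k$-window of height greater than $\eta$. Suppose also that each $k\in S$ has a number $B_k$ for which either*

1. *$\left(\max_{i\in T}x^i_k\right)\left(\max_{i\in T}z_k(\alpha_i)\right)\le B_k$, or*
2. *$B_k=0$, and the numbers $x_k^i$, $i\in T$, lie in one interval $(\lambda/2,\lambda]$.*

*If the second alternative is used for at most one index, then*
$$|T|\lesssim(\varepsilon\eta)^{-1/2}\prod_{k\in S}\left(1+\sqrt{B_k/\varepsilon}\right).$$

**Proof:** If the second alternative is used for $k$, multiply each $x^i$ by the factor in $[1,2)$ that makes $x^i_k=\lambda$. This preserves (5), and all entries now lie in $[0,2]$. Adding the inequalities (5) for $(i,j)$ and $(j,i)$ gives
$$(x^i-x^j)\cdot\bigl(z(\alpha_j)-z(\alpha_i)\bigr)>\varepsilon/C_0\qquad(i\ne j).\tag{7}$$

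For each back index take its single window. For each front index outside $S$ take its windows of height greater than $\eta$. By Lemma 4, these number $\lesssim1/\eta$ in all. A *cell* is a nonempty intersection of such windows, one for each $k\notin S$.

The cells are disjoint and contain every $\alpha_i$ with $i\in T$. Each cell begins at the left end of a window, so there are $\lesssim1/\eta$ cells. With $V(J)=\sum_{k\notin S}V_k(J)$, Lemma 4 also shows that the sum of $V(J)$ over all cells is $\lesssim1$.

The $\alpha_i$ are distinct by (7), so a cell of length zero contains at most one of them. Fix a cell $J$ of positive length. For $k\notin S$, extend $z_k'$ from the interior of $J$ to its ends by one-sided limits, and let $v_k(\alpha)$ be its variation from the left end of $J$ to $\alpha$.

For $\alpha_i<\alpha_j$ in $J$, the mean slope of $z_k$ on $[\alpha_i,\alpha_j]$ is within $v_k(\alpha_j)-v_k(\alpha_i)$ of both $z_k'(\alpha_i)$ and $z_k'(\alpha_j)$. Consequently,
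$$\sum_{k\notin S}(x^i_k-x^j_k)\bigl(z_k(\alpha_j)-z_k(\alpha_i)\bigr)\le(X_i-X_j)(\alpha_j-\alpha_i),$$
where
$$X_i=\sum_{k\notin S}\bigl(x_k^i\,z_k'(\alpha_i)-4v_k(\alpha_i)\bigr).$$
Thus (7) remains true in $J$ when all coordinates outside $S$ are replaced by the single pair $(X_i,\alpha_i)$. The product of the ranges of this pair is at most $8V(J)$. For $k\in S$ the product of the ranges is at most $2B_k$. By Result 3, the number of $i\in T$ with $\alpha_i\in J$ is
$$\lesssim\left(1+\sqrt{V(J)/\varepsilon}\right)\prod_{k\in S}\left(1+\sqrt{B_k/\varepsilon}\right).$$
By the Cauchy–Schwarz inequality, the first factor sums over the cells to $\lesssim\eta^{-1}+(\varepsilon\eta)^{-1/2}$. Since $\eta\ge\varepsilon$, the lemma follows. $\square$

**Theorem 2** *For every block norm there is a constant $C$ such that every layout with a convex facility, a fixed server, polygonal barriers and $n$ nodes has an $\varepsilon$-dominating set of size at most $Cn^C\varepsilon^{-\gamma_m}\log(1/\varepsilon)$.*

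**Proof:** It suffices to show that $K\lesssim\varepsilon^{-\gamma_m}\log(1/\varepsilon)$ for each class. For a term $\alpha_i$ of the sequence and a front index $k$, let $\omega_k$ be the height of the $k$-window that contains $\alpha_i$. Divide the terms into $m!$ groups according to the order of these heights. Within a group, label the front indices so that $\omega_1\le\dots\le\omega_m$.

Let $\eta_j=\varepsilon q^{2F_j}$ for $1\le j\le m+1$, and note that $\eta_{m+1}=1$. Divide the terms further according to the largest $r\in\{0,\dots,m\}$ such that $\omega_j\le\eta_j$ for all $j\le r$. Every front index $k>r$ then has $\omega_k>\eta_{r+1}$.

We apply Lemma 5 with $S=\{1,\dots,r\}$, $\eta=\eta_{r+1}$, and $B_j=\eta_j$ for $j<r$. If $r\ge1$, we first subdivide according to $x_r$. The terms with $x_r\le\varepsilon$ satisfy the first alternative with $B_r=\varepsilon$. The others fall into $\lesssim\log(1/\varepsilon)$ dyadic groups, each of which satisfies the second alternative. Every resulting group has size
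$$\lesssim(\varepsilon\eta_{r+1})^{-1/2}\prod_{1\le j<r}q^{F_j}=\varepsilon^{-1}q^{-F_{r+1}}\,q^{F_{r+1}-1}=\frac1{\varepsilon q}=\varepsilon^{-\gamma_m}.\qquad\square$$

For rectilinear travel the logarithm can be removed.

**Theorem 3** *If $m=2$, the bound in Theorem 2 can be replaced by $Cn^C\varepsilon^{-3/4}$.*

**Proof:** As before, we may assume that $\omega_1\le\omega_2$ for all terms. By Lemma 5 with $S=\emptyset$ and $\eta=\sqrt\varepsilon$, there are $\lesssim\varepsilon^{-3/4}$ terms with $\omega_1>\sqrt\varepsilon$.

Consider the terms with $\omega_1\le\sqrt\varepsilon$, and let $t_0=\lceil\log_2\varepsilon^{-1/2}\rceil$. For $0\le t<t_0$, let group $t$ consist of those with $2^{-t-1}<x_1\le2^{-t}$. Let group $t_0$ consist of those with $x_1\le2^{-t_0}$. In each group, index 1 can be made to contribute a factor of at most two in Lemma 5. For $t<t_0$ we use the second alternative, and for $t=t_0$ we use the first with $B_1=\varepsilon$.

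Fix $t$ and put $\lambda=2^{-t}\ge\sqrt\varepsilon/2$. Each term of group $t$ falls under at least one of three cases.

1. $\omega_2>\sqrt\varepsilon/\lambda$. We use $S=\{1\}$ and $\eta=\sqrt\varepsilon/\lambda$, which is less than one if this case occurs.
2. $\omega_2\le\sqrt\varepsilon/\lambda$ and $x_2\le\lambda^2$. We use $S=\{1,2\}$, $\eta=1$ and $B_2=\lambda\sqrt\varepsilon$.
3. $x_2>\lambda^2$. We divide these terms into $2t$ dyadic groups according to $x_2$. In each we use $S=\{1,2\}$ and $\eta=1$. This time index 2 takes the second alternative, and index 1 takes the first with $B_1=\lambda\sqrt\varepsilon$.

Each application of Lemma 5 gives the bound $\lesssim\lambda^{1/2}\varepsilon^{-3/4}$. Since $\sum_{t\ge0}(2t+2)2^{-t/2}$ converges, $K\lesssim\varepsilon^{-3/4}$. $\square$

The layout of Theorem 1 has at most $2m+8$ nodes, since $O$ is a vertex of its barrier. We have therefore proved the following.

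**Corollary 1** *For rectilinear travel and every fixed $n\ge12$,*
$$M(n,\varepsilon)=\Theta(\varepsilon^{-3/4})\qquad\text{as }\varepsilon\to0.$$
*For every block norm and every fixed $n\ge2m+8$, the quantity $M(n,\varepsilon)$ is $\Omega(\varepsilon^{-\gamma_m})$ and $O(\varepsilon^{-\gamma_m}\log(1/\varepsilon))$.*

### 3.5 Discussion of Fixed Layouts and the General Placement Problem

The facility in Theorem 1 depends on $\varepsilon$, and this cannot be avoided. In a fixed layout, the number of windows in Lemma 4 is bounded independently of $\varepsilon$. Repeat the proof of Lemma 5 with $S=\emptyset$, using all the windows. It gives an $\varepsilon$-dominating set of size $O(\varepsilon^{-1/2})$, with a constant that depends on the layout. Example 1 shows that this rate can be attained. Theorem 1 shows that the constant cannot be bounded in terms of $n$, and Corollary 1 gives the best exponent that holds uniformly.

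In the general problem of [12], the server location is also a variable. Our lower bounds carry over to it. Add a user at $O$, and give its trip to the server a weight $U$. The optimal value is at most the optimal value with the server fixed at $O$, whatever the value of $U$. The cost of any placement with the server elsewhere grows without bound as $U\to\infty$. Hence, in a finite $\varepsilon$-dominating set of placements, those with the server at $O$ must form an $\varepsilon$-dominating set of orientations. The same argument applies when $\varepsilon=0$.

**Corollary 2** *Suppose that both the location and the orientation of the facility are free. Under rectilinear travel, there is a layout with a circular facility, five users and no barriers in which no finite set of placements contains an optimum for all weights. Under any block norm, a convex facility with $2m+5$ users and one barrier can require $\gtrsim\varepsilon^{-\gamma_m}$ placements in every $\varepsilon$-dominating set.*

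## 4 Conclusion

We have studied candidate orientations that must serve all interaction weights, for a convex facility that turns about a fixed server among polygonal barriers. An exact finite list need not exist. Under rectilinear travel and with a fixed number $n\ge12$ of nodes, a list with relative error $\varepsilon$ has worst-case length $\Theta(\varepsilon^{-3/4})$. With $m$ travel axes and fixed $n\ge2m+8$, the exponent is $1-1/(2F_{m+1})$. The same scales $\varepsilon q^{2F_k}$ serve as ripple widths in the lower bound and as thresholds in the upper bound.

For $m\ge3$ a logarithmic gap remains. We have not optimized the dependence on $n$, and our upper bound concerns the size of the list rather than the time needed to find it. Upper bounds for nonconvex facilities, curved barriers and a movable server are left open.
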